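# Unique Factorization and Bayesian Scores for Causal Graphs with Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact methods for learning acyclic directed mixed graphs (ADMGs) need a score that is a sum of local terms. For Gaussian DAGs, the BGe score has this form, is an exact log marginal likelihood, and agrees on graphs that represent the same distributions. We extend it to all bow-free ADMGs. The extension comes from a proper prior, gives equivalent graphs equal values at every sample size, and is consistent. It is always additive over strongly connected blocks. It is also additive over c-components for maximal ancestral graphs, for graphs whose districts have at most two nodes, and for graphs whose districts can be topologically ordered. The construction rests on a unique factorization theorem: every bow-free Gaussian model splits into single-node regressions and prime blocks, and the model determines its prime blocks with two or more nodes.

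## 1 INTRODUCTION

Bayesian learning of Gaussian directed acyclic graphs (DAGs) is built on the BGe score (Geiger and Heckerman, 2002; Kuipers et al., 2014). This score is an exact log marginal likelihood, so it defines posterior probabilities. It is a sum of local terms, so it can be optimized exactly. It is also *score equivalent*: it never prefers one of two graphs that observational data cannot distinguish.

With latent confounders, DAGs are replaced by mixed graphs. Chen et al. (2021) gave an integer program (IP) for ancestral graphs, and Dash et al. (2025) did so for bow-free and arid graphs, which can express Verma constraints. These formulations accept any score that decomposes over c-components, and they have been used with the Bayesian information criterion (BIC). Dash et al. note that BIC can be a poor substitute for the marginal likelihood when a model is not regular, and they leave better scores for further research.

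We know of no earlier score for these classes, or even for maximal ancestral graphs, with all three properties of BGe. Silva and Ghahramani (2009) compute marginal likelihoods for mixed graphs from priors specified in each graph's own parameters, with nothing to tie equivalent graphs together. The imset scores of Hu and Evans (2024) respect Markov equivalence but are not marginal likelihoods. Zhou et al. (2026) approximate the marginal likelihood through singular learning theory, and Asiaee et al. (2026) prove consistency for sparsity penalties.

The difficulty is that a decomposable prior makes different districts independent, while equivalent graphs can have different districts. For DAGs it is enough to check covered edge reversals (Chickering, 1995), and Zhang and Spirtes (2005) give similar moves for maximal ancestral graphs. For bow-free graphs, Nowzohour et al. (2017) give partial conditions for equivalence and van Ommen (2024) gives a randomized test. Neither describes how the factors of equivalent graphs correspond.

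**Main Contributions** We prove that every bow-free Gaussian model has an essentially unique factorization into prime blocks (Theorem 3.2). We prove the same for c-components when districts have at most two nodes (Theorem 3.3). We then construct a score that extends BGe, is an exact log marginal likelihood, is score equivalent on all bow-free graphs, and is consistent (Theorem 4.3).

The score is additive over c-components on all maximal ancestral graphs and on all graphs with districts of size at most two. The latter class contains the Verma graph and covers the exact experiments of Dash et al. On arbitrary bow-free graphs we prove additivity over blocks, which may consist of several districts. We do not obtain additivity over c-components in full generality.

## 2 SCORING PROBLEM

### 2.1 Preliminaries

Unless stated otherwise, a *graph* is a bow-free ADMG on $V=\{1,\dots,d\}$. Thus it has directed and bidirected edges, no directed cycle, and at most one edge between two nodes. We write $G[W]$ for an induced subgraph and $\mathrm{pa}_G(v)$ for a parent set. Nodes joined by a bidirected edge are *spouses*, and a *district* is a connected component of the bidirected edges.

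A graph is *ancestral* if no node is an ancestor of one of its spouses. An *inducing path* is a path on which every interior node is a collider and an ancestor of an endpoint. A *maximal ancestral graph* (MAG) is an ancestral graph with no inducing path between nonadjacent nodes.

A *component on* $D\subseteq V$ is a graph on $V$ whose arrowheads all lie in $D$. If $D$ is a union of districts of $G$, then $G_D$ is the component formed by the edges of $G$ with an arrowhead in $D$. It is a *c-component* when $D$ is a single district.

A *block* is a strongly connected component when bidirected edges may be traversed in both directions. Each block is a union of districts, and the blocks can be ordered so that all edges between them point forward. For example, the Verma graph

$$1\to2\to3\to4,\qquad 1\to3,\qquad 2\leftrightarrow4 \tag{1}$$

has districts $\{1\},\{3\},\{2,4\}$ and blocks $\{1\},\{2,3,4\}$.

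### 2.2 Graphical Models

The model of $G$ is $X=BX+\epsilon$ with $\epsilon\sim N(0,\Omega)$. Here $B_{vp}=0$ unless $p\to v$, and $\Omega$ is positive definite with $\Omega_{uv}=0$ for distinct nodes that are not spouses. We write $\theta=(B,\Omega)$ and $\theta_0=(0,I)$. Let $M(G)$ be the resulting set of covariance matrices $\Sigma$, and let $K=\Sigma^{-1}$.

Graphs are *equivalent*, written $G\equiv H$, if their models have the same closure in the positive definite cone. In particular, distributionally equivalent graphs are equivalent. Two components on the same set $D$ are equivalent if they are equivalent as graphs on $V$.

For a union of districts $D$, let $(I-B)_D$ consist of the rows of $I-B$ indexed by $D$. The *kernel* of $D$ is

$$K^D=(I-B)_D^{T}\,\Omega_{DD}^{-1}\,(I-B)_D .$$

For any partition of $V$ into such sets, $K$ is the sum of the kernels, and the density of $X$ is the product of the factors

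$$(2\pi)^{-|D|/2}\det(K^D_{DD})^{1/2}\exp(-x^TK^Dx/2). \tag{2}$$

Different factors have separate, variation independent parameters.

### 2.3 Graph Scores

Let $x_1,\dots,x_n$ be the data and $N=\sum_i x_ix_i^T$. Fix a positive definite matrix $T$ and a number $\nu\ge0$. For $A\subseteq V$, let $\gamma(A)$ be the log marginal likelihood of the data on $A$ when the precision matrix $L$ of $X_A$ has density proportional to

$$\det(L)^{\nu/2}\exp(-\operatorname{tr}(LT_{AA})/2). \tag{3}$$

Put $\gamma(\emptyset)=0$. The zero-mean BGe score with $\nu+d+1$ degrees of freedom gives a node $v$ with parent set $P$ the local score $\gamma(P\cup\{v\})-\gamma(P)$.

For a set $Z$ of single-node districts, consider the formal sum of sets

$$u_G(Z)=\sum_{v\in Z}\big([\mathrm{pa}_G(v)\cup\{v\}]-[\mathrm{pa}_G(v)]\big).$$

This is a variant of the standard imset of Studený (2005). It determines the total BGe score of the nodes in $Z$.

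**Proposition 2.1.** *Let $V$ be partitioned into $D_1,\dots,D_k$ and $Z$. Suppose that, in both $G$ and $H$, each $D_i$ is a union of districts and each node of $Z$ is a district. If $G_{D_i}\equiv H_{D_i}$ for all $i$, then $G\equiv H$ if and only if $u_G(Z)=u_H(Z)$.*

Proofs are deferred to the appendix.

## 3 UNIQUE FACTORIZATION OF BOW-FREE GRAPHS

### 3.1 Prime Blocks

A component on $S$ is *prime* if $S$ is a block of every equivalent component on $S$. A graph $G$ is *reduced* if $G_S$ is prime for every block $S$.

Every graph is equivalent to a reduced one. If $G_S$ is not prime, replace it by an equivalent component in which $S$ splits into several blocks. No cycle arises, because the outside parents of $S$ lie in earlier blocks. Each replacement increases the number of blocks, so the process ends.

The main step is to show that a prime block survives in every equivalent graph, reduced or not.

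**Theorem 3.1.** *Let $S$ be a block of $G$ with $|S|\ge2$ and $G_S$ prime, and let $H\equiv G$.*

1. *If $p\to u$ in $G$ with $p\notin S$ and $u\in S$, then $H$ does not contain $u\to p$.*
2. *Replacing $G[S]$ by $H[S]$ inside $G_S$ gives an equivalent component. In particular, $S$ lies within one block of $H$.*

**Theorem 3.2.** *Two reduced graphs $G$ and $H$ are equivalent if and only if:*

1. *they have the same blocks;*
2. *$G_S\equiv H_S$ for every block $S$ with at least two nodes; and*
3. *$u_G(Z)=u_H(Z)$, where $Z$ is the set of the remaining nodes.*

Thus the model determines its nontrivial prime blocks, the edges entering them, and their conditional models. One may therefore assign any local score to each equivalence class of nontrivial primes, use BGe for the remaining nodes, and obtain a score-equivalent total.

### 3.2 Two-Node Districts

A block can contain several districts, as in (1). For small districts, uniqueness extends to the individual c-components.

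Call a district $\{a,c\}$ *nested* if one of its two parent sets contains the other. If $\mathrm{pa}(a)\subseteq\mathrm{pa}(c)$, regressing $\epsilon_c$ on $\epsilon_a$ shows that $a\leftrightarrow c$ can be replaced by $a\to c$ without changing the model. This creates no cycle, since a directed path from $c$ to $a$ would pass through a parent of $c$.

**Theorem 3.3.** *Let $G\equiv H$. Suppose that in both graphs all districts have at most two nodes and none is nested. Then $G$ and $H$ have exactly the same two-node c-components.*

## 4 A BAYESIAN SCORE

### 4.1 A Conjugate Prior

Let $C$ be a component on $D$. Consider the entries of $K^D$ indexed by the diagonal of $D$ and by the edges of $C$. There are as many such entries as parameters of the kernel. Let $J_C(\theta)$ be their Jacobian determinant, and define

$$Z_C(\nu,T)=\int\det(K^D_{DD})^{\nu/2}\exp\big(-\operatorname{tr}(K^DT)/2\big)\,|J_C(\theta)|\,d\theta. \tag{4}$$

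The normalized integrand is a conjugate prior for the factor (2). Its log marginal likelihood is

$$s_1(C)=\log Z_C(\nu+n,T+N)-\log Z_C(\nu,T)-\tfrac{n|D|}{2}\log2\pi .$$

The use of free precision entries as coordinates follows the $G$-Wishart prior for undirected graphs (Roverato, 2002) and the DAG-Wishart prior (Ben-David et al., 2011).

**Proposition 4.1.** *The integral (4) is finite and positive. The score $s_1$ agrees on equivalent components, is additive over blocks, and equals the BGe local score when $|D|=1$.*

This prior need not factor over districts. In (1), put $\kappa=\Omega^{-1}$. In the coordinates $(B,\kappa)$, the absolute Jacobian is

$$\kappa_{44}\,\kappa_{33}^2\,\big|\kappa_{22}-B_{32}B_{43}\kappa_{24}\big|,$$

which couples the districts $\{3\}$ and $\{2,4\}$. Unique factorization lets us remove this coupling without losing score equivalence.

### 4.2 The Score

Call a graph *elementary* if it is a MAG or if all its districts have at most two nodes. Every component $G_D$ of an elementary graph is elementary (Lemma A.3).

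**Proposition 4.2.** *There are log marginal likelihoods $s_2(C)$ for the elementary c-components, equal to BGe on single nodes, whose sum over the districts takes the same value on any two equivalent elementary graphs.*

For an elementary component on $D$, let $s_2$ denote the sum over its districts in $D$. For a prime component $C$, define

$$s(C)=\begin{cases}s_2(C')&\text{if $C$ is equivalent to an elementary component $C'$},\\ s_1(C)&\text{otherwise.}\end{cases}$$

For any other component on $D$, reduce it and add the scores of its blocks in $D$. Taking $D=V$ defines $s(G)$. Let $\ell_n$ denote the log-likelihood and $E(H)$ the edge set of $H$.

**Theorem 4.3.** *The score $s$ is well defined on all bow-free graphs and has the following properties.*

**(a)** *$s(G)$ is the log marginal likelihood under a proper prior on the parameters of $G$ whose density is positive almost everywhere.*

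**(b)** *If $G\equiv H$, then $s(G)=s(H)$ for every data set.*

**(c)** *On DAGs, $s$ is the BGe score.*

**(d)** *$s(G)$ is the sum of $s(G_S)$ over the blocks $S$. If each block $S$ is a district or has $G_S$ elementary, then $s(G)$ is also the sum of $s(G_D)$ over the districts $D$.*

**(e)** *Let the data be i.i.d. $N(0,\Sigma^*)$, generated by an ADMG $G_0$, possibly with bows, whose parameters lie outside a fixed Lebesgue null set. If $M(G_0)$ lies in the closure of $M(H)$, then*

$$s(H)=\ell_n(\Sigma^*)-\tfrac12\big(d+|E(H)|\big)\log n+O_p(1).$$

*Otherwise, for some $c>0$, we have $s(H)\le\ell_n(\Sigma^*)-cn$ with probability tending to one. If $G_0$ is bow-free, then with probability tending to one the maximizers of $s$ are exactly the graphs equivalent to $G_0$.*

### 4.3 Use in Integer Programs

A nested two-node district is scored by two BGe terms. Any other two-node district $\{a,c\}$ is scored by $s_1$, which reduces to a two-dimensional integral.

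Let $i$ count the parents of $a$ only, $j$ those of $c$ only, and $k$ the common parents. Put $m=i+j+2k$ and $\kappa=\Omega_{DD}^{-1}$. In the coordinates $(B,\kappa)$ the absolute Jacobian is $\kappa_{aa}^i\kappa_{cc}^j(\det\kappa)^k$. For fixed $\kappa$, the trace in (4) is a quadratic function of the $m$ edge coefficients. Let $Q(\kappa)$ be its matrix and $R(\kappa)$ its minimum. Both are homogeneous of degree one in $\kappa$. Integrating out the coefficients and the scale of $\kappa$ gives, with $h=m/2+\nu+3$,

$$Z_C(\nu,T)=(2\pi)^{m/2}\,\Gamma(h)\int_{\kappa\succ0,\ \operatorname{tr}\kappa=1}\frac{\kappa_{aa}^i\kappa_{cc}^j(\det\kappa)^{k+\nu/2}}{\sqrt{\det Q(\kappa)}}\Big(\frac{2}{R(\kappa)}\Big)^{h}d\kappa_{aa}\,d\kappa_{ac}.$$

With these objective coefficients and districts of size at most two, the IP of Dash et al. (2025) maximizes the exact marginal likelihood. Its constraints need no change.

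For arbitrary bow-free graphs, use one binary variable $z_C$ for each candidate block component $C$, on a node set $D_C$. Require the chosen sets $D_C$ to partition $V$. For every nonempty $W\subseteq V$, also require

$$\sum\{z_C:\ D_C\cap W\ne\emptyset,\ \text{no node of }W\setminus D_C\text{ has a child in }C\}\ge1.$$

If the chosen blocks can be ordered, the first one that meets $W$ satisfies this inequality. If some of them form a cycle, their union violates it. This IP therefore maximizes $s$ over the graphs whose blocks come from the candidate list.

## 5 CONCLUSION

Bow-free Gaussian models factor uniquely into prime blocks, and the BGe score extends to all of them with exact score equivalence. For MAGs and for districts of size at most two, the extension decomposes over c-components.

We leave open whether a score with properties (a)–(c) can be additive over c-components on every bow-free graph. The missing case is a block that is not elementary and contains several districts. We also make no efficiency claim for factoring large blocks or evaluating their integrals.

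## A PROOFS

We use the following published facts.

- **F1.** A conditional independence holds throughout $M(G)$ exactly when the corresponding m-separation holds (Spirtes et al., 1998). Two nonadjacent nodes have no m-separating set exactly when an inducing path joins them (Verma and Pearl, 1990).
- **F2.** Markov equivalent MAGs have the same Gaussian model (Richardson and Spirtes, 2002).
- **F3.** In any topological order, the factor (2) is the product over $v\in D$ of the conditional densities of $X_v$ given its predecessors (Tian and Pearl, 2002).
- **F4.** Call a MAG *loyal* if each of its bidirected edges occurs in every Markov equivalent MAG. Every MAG $G$ has a Markov equivalent loyal MAG $G^\circ$ that contains all directed edges of $G$. Two Markov equivalent loyal MAGs are connected, through such MAGs, by reversals of edges $a\to c$ for which $\mathrm{pa}(c)=\mathrm{pa}(a)\cup\{a\}$ and $a,c$ have the same spouses (Zhang and Spirtes, 2005).

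### A.1 Models Near the Identity

The *free entries* of $K$ are those on the diagonal and on the edges of the graph. The next lemma collects consequences of the identification argument of Brito and Pearl (2002). Working near $I$ follows van Ommen (2024), and part (iii) is a version of the induced subgraph theorem of Nowzohour et al. (2017).

**Lemma A.1.**

*(i) Near $I$, the precision matrices of $G$ have arbitrary free entries. Every other entry $K_{yz}$ is an analytic function $f_{yz}$ of them.*

*(ii) $G\equiv H$ if and only if $M(G)$ and $M(H)$ agree near $I$. In that case the change of parameters is birational. It is a diffeomorphism after removing, on each side, the zeros of a polynomial that does not vanish at $\theta_0$.*

*(iii) If $G\equiv H$, then $G[W]\equiv H[W]$ for all $W$. These subgraphs have the same adjacencies, m-separations and unshielded colliders.*

*Proof.* Given $\Sigma$, process the nodes in topological order. Define $\epsilon_v=X_v-\sum_{p\in\mathrm{pa}(v)}B_{vp}X_p$ by the linear equations

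$$\operatorname{Cov}(\epsilon_v,\epsilon_p)=0\qquad(p\in\mathrm{pa}(v)),$$

and let $\Omega=\operatorname{Cov}(\epsilon)$. At $\Sigma=I$, each system has the identity as its matrix. This defines a rational map $\rho_G(\Sigma)=(B,\Omega)$ outside the zeros of a polynomial that does not vanish at $I$.

Since $G$ has no bows, $\rho_G$ returns the true parameters of any $\Sigma\in M(G)$ in its domain. On that domain, $M(G)$ is therefore cut out by the equations $\Omega_{yz}(\Sigma)=0$ for nonadjacent $y,z$. By continuity, so is its closure. The derivative of the free entries of $K$ with respect to $\theta$ is invertible at $\theta_0$, which gives (i).

Equivalent models thus agree near $I$. Conversely, suppose the models agree near $I$. The equations of $H$, as rational functions of the parameters of $G$, vanish near $\theta_0$ and hence identically. So every point of $M(G)$ in the domain of $\rho_H$ lies in $M(H)$. Such points are dense in $M(G)$, and symmetry gives $G\equiv H$. On the common domain, $\rho_G$ and $\rho_H$ give the change of parameters and its inverse.

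Finally, let $\Sigma=\Sigma_W\oplus I$ be near $I$. The recursion for $G$ returns $\epsilon_v=X_v$ outside $W$ and the residuals of $G[W]$ inside $W$. Hence $\Sigma\in M(G)$ exactly when $\Sigma_W\in M(G[W])$. Part (iii) follows from (ii) and F1, using two-node subsets for adjacencies and three-node subsets for unshielded colliders. □

For a component on $D$, the matrix $K$ is $K^D$ plus an arbitrary positive diagonal on $V\setminus D$. Moreover,

$$K^D=K_{\cdot D}K_{DD}^{-1}K_{D\cdot}.$$

So two components on $D$ are equivalent exactly when their sets of possible rows $K_{D\cdot}$ agree near the identity. In that case each kernel of one is a limit of kernels of the other. Replacing $G_D$ by an equivalent component therefore gives a graph equivalent to $G$, provided the result is acyclic.

**Proof of Proposition 2.1.** For positive definite $\Psi$, let

$$m_G(\Psi)=\sup_{K^{-1}\in M(G)}\big(\log\det K-\operatorname{tr}(K\Psi)\big).$$

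This function depends only on the closure of $M(G)$. It also determines that closure, which is the set where $m_G(\Psi)=-d-\log\det\Psi$.

By (2), $m_G$ is a sum of one term for each $D_i$ and one for each $v\in Z$. Equivalent components contribute equal terms. A node $v\in Z$ with parent set $P$ contributes

$$-1-\log\det\Psi_{P\cup\{v\},P\cup\{v\}}+\log\det\Psi_{PP}.$$

The nonempty principal minors of a symmetric matrix are distinct irreducible polynomials, so their logarithms are linearly independent. Thus $m_G=m_H$ exactly when $u_G(Z)$ and $u_H(Z)$ agree on all nonempty sets. The coefficients of each sum add up to zero, so they then agree on the empty set too. □

### A.2 Unique Factorization

The key observation is that independence from a diagonal entry of $K$ passes from a child to its parent. The functions $f_{yz}$ depend only on the model, so this applies along the edges of any equivalent graph.

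**Lemma A.2.** *Suppose that a function $f_{yz}$ of a graph $H$ does not depend on $K_{xx}$.*

*(i) If $w\to x$ in $H$, then $f_{yz}$ does not depend on $K_{ww}$.*

*(ii) $f_{yz}$ is determined by $H[V\setminus\{x\}]$ together with the neighbors and the parents of $x$.*

*Proof.* The model is invariant under multiplying row and column $x$ of $K$ by a positive number. As $f_{yz}$ does not involve $K_{xx}$, it is homogeneous in the off-diagonal free entries of row $x$. The degree is zero if $x\notin\{y,z\}$ and one otherwise. Being analytic, $f_{yz}$ is constant in these entries in the first case and linear in them in the second.

Let $K^0$ be a precision matrix of $H[V\setminus\{x\}]$ near $I$, with parameters $(B_0,\Omega_0)$. Its free entries are arbitrary. Set $\Omega_{xx}=1$ and give the edges at $x$ the parameters $th$, where the vector $h$ is supported on the neighbors of $x$. Write $h=h'+h''$, with $h'$ supported on the parents and $h''$ on the other neighbors. For (i), add a small number $\lambda$ to the coefficient of $w\to x$. For (ii), take $\lambda=0$.

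Expand $K=(I-B)^T\Omega^{-1}(I-B)$ in $t$, writing $e_w$ for a unit vector. The submatrix outside row and column $x$ is

$$K^0+\lambda^2e_we_w^T+O(t).$$

The off-diagonal part of column $x$ is

$$-\lambda e_w-t\,r(h)+O(t^2),\qquad r(h)=h'+(I-B_0)^T\Omega_0^{-1}h''.$$

At $K^0=I$ we have $r(h)=h$. Hence, for $K^0$ near $I$, the coordinates of $r(h)$ on the neighbors of $x$ can take any values.

Suppose $x\notin\{y,z\}$. Setting $t=0$ gives

$$f_{yz}(K^0+\lambda^2e_we_w^T)=K^0_{yz}.$$

The right side does not depend on $\lambda$ or on the edges at $x$, which proves both claims.

Now suppose $x=y$. Write $f_{xz}=\sum_v g_vK_{xv}$, where $v$ runs over the neighbors of $x$ and each $g_v$ depends only on free entries outside row and column $x$. In (i) we have $z\ne w$, because $z$ is not adjacent to $x$. Setting $t=0$ then gives $\lambda g_w(K^0+\lambda^2e_we_w^T)=0$, so $g_w$ vanishes identically. In both cases, the terms of order $t$ give

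$$r(h)_z=\sum_v g_v(K^0+\lambda^2e_we_w^T)\,r(h)_v\qquad\text{for all }h.$$

These equations determine every $g_v$. The map $r$ does not depend on $\lambda$, which proves (i). It does not distinguish children from spouses, which proves (ii). □

**Proof of Theorem 3.1.** Order the blocks of $G$, and let $A$ be the union of those before $S$. By Lemma A.1(iii) we may restrict both graphs to $A\cup S$. In $G$, every edge between $A$ and $S$ points into $S$.

The rows of $K$ indexed by $S$ now depend only on the parameters of $K^S$. Near $I$, those parameters are determined by the free entries in the same rows. Consequently,

$$\text{for $y\in S$, the function $f_{yz}$ depends only on the free entries in the rows $S$.} \tag{5}$$

*Part 1.* Suppose that $u\to p$ in $H$, with $u\in S$ and $p\in A$. By (5), no $f_{yz}$ with $y\in S$ depends on $K_{pp}$. By Lemma A.2(i), applied in $H$, none of them depends on $K_{uu}$. Starting at $u$, follow parents in $G[S]$ until reaching a node $w$ with no parent in $S$. Repeated use of Lemma A.2(i), now in $G$, shows that none of these functions depends on $K_{ww}$.

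Form $G'$ by replacing every edge $w\leftrightarrow v$ with $w\to v$. This graph is acyclic, and $\{w\}$ is one of its blocks. Let $f'_{yz}$ be its functions. We claim that those with $y\in S$ do not depend on $K_{ww}$ either.

All edges of $G'$ between $A\cup\{w\}$ and $S\setminus\{w\}$ point into the latter set. If $y$ or $z$ lies in $S\setminus\{w\}$, the claim therefore follows as in (5). Otherwise $y=w$, and $z\in A$ is not adjacent to $w$. Then $K_{wz}=K^{S\setminus\{w\}}_{wz}$, which is determined by the free entries in the rows $S\setminus\{w\}$. This proves the claim.

The graphs $G$ and $G'$ agree after deleting $w$, and $w$ has the same neighbors and parents in both. Lemma A.2(ii) gives $f_{yz}=f'_{yz}$ for all $y\in S$. Hence $G_S\equiv G'_S$. As $|S|\ge2$ and $\{w\}$ is a block of $G'_S$, this contradicts primality.

*Part 2.* A component on $S$ describes a regression

$$X_S=\sum_{p\notin S}\mu_pX_p+\eta .$$

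The covariance $\Sigma_S$ of $\eta$ ranges over the model of the graph induced on $S$, and near $I$ it determines $B_{SS}$. Given $\Sigma_S$, the vectors $\mu_p$ vary independently. Each ranges over the span $L_p(\Sigma_S)$ of the columns of $(I-B_{SS})^{-1}$ indexed by the children of $p$.

Since $G[S]\equiv H[S]$, it suffices to show that the two graphs give the same space $L_p(\Sigma_S)$ for every outside parent $p$ of $S$ in $G$. By Part 1, $p$ has no parent in either $G[S\cup\{p\}]$ or $H[S\cup\{p\}]$. In each of these graphs,

$$\operatorname{Cov}(X_S,X_p)=(I-B_{SS})^{-1}h,$$

where $h_v=B_{vp}\Omega_{pp}$ for children $v$ of $p$, $h_v=\Omega_{vp}$ for spouses, and $h_v=0$ otherwise. At the point $\Sigma_S\oplus1$ we have $h=0$.

It follows that $L_p(\Sigma_S)$ is the set of velocities of $\operatorname{Cov}(X_S,X_p)$ along smooth curves in the model through $\Sigma_S\oplus1$. The two induced models on $S\cup\{p\}$ agree near $I$, so the spaces agree.

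The new component is therefore equivalent to $G_S$. By primality, $S$ is one of its blocks, so $H[S]$ is strongly connected. □

**Proof of Theorem 3.2.** Sufficiency follows from Proposition 2.1.

Suppose $G\equiv H$, and let $S$ be a block of $G$ with $|S|\ge2$. By Theorem 3.1, $S$ lies in a block of $H$, which in turn lies in a block of $G$. So $S$ is a block of both graphs.

All edges between $S$ and its complement are then directed in both graphs. Part 1 of Theorem 3.1, applied in each direction, shows that the same edges enter $S$. Part 2 gives $G_S\equiv H_S$. Proposition 2.1 now gives the third condition. □

**Proof of Theorem 3.3.** We use Lemma A.1(iii) and F1 throughout. Let $a\leftrightarrow c$ be an edge of $G$, labeled so that $c$ is not an ancestor of $a$. Since the district is not nested, we can choose

$$q\in\mathrm{pa}_G(a)\setminus\mathrm{pa}_G(c),\qquad p\in\mathrm{pa}_G(c)\setminus\mathrm{pa}_G(a).$$

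The nodes $q$ and $c$ are not adjacent, because $c\to q$ would make $c$ an ancestor of $a$. Thus $(q,a,c)$ is an unshielded collider in both graphs.

*Step 1: $a\leftrightarrow c$ is in $H$.* If $p$ is not adjacent to $a$, this follows from the unshielded collider $(a,c,p)$. Otherwise $a\to p\to c$ in $G$. Restrict both graphs to $\{q,a,p,c\}$, and suppose that $c\to a$ in $H$.

The path $q\to a\leftrightarrow c$ is inducing in $G$, so $H$ also has an inducing path from $q$ to $c$. That path cannot be $(q,p,c)$, since $p$ is not a collider on this triple in $G$. Hence it contains $a$. As $a$ is not an ancestor of $c$ in $H$, it must be an ancestor of $q$. This forces $a\to p\to q$ and $a\leftrightarrow q$ in $H$. By acyclicity, $c$ has no parent in $H$.

The nodes $q,a,p$ are now pairwise adjacent. Give them a covariance near $I$ such that $\Sigma_{ap}\ne0$ and the partial covariance of $X_q,X_a$ given $X_p$ is nonzero. Let $X_c$ be $\lambda X_p$ plus independent standard noise, for small $\lambda\ne0$. This distribution is in the model of $G$, hence in that of $H$.

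In $H$, the residual $\epsilon_q=X_q-B_{qp}X_p$ is uncorrelated with $\epsilon_c=X_c$, and therefore with $X_p$. It is also uncorrelated with

$$\epsilon_p=X_p-B_{pa}X_a-B_{pc}X_c .$$

As $\lambda\to0$, the coefficient $B_{pa}$ tends to $\Sigma_{ap}/\Sigma_{aa}\ne0$. So for small $\lambda$, the residual $\epsilon_q$ is uncorrelated with $X_a$ as well. This contradicts the choice of the partial covariance.

By symmetry, $G$ and $H$ have the same districts. In particular, $q\to a$ in $H$.

*Step 2: the remaining edges at $\{a,c\}$ agree.* These edges are directed in both graphs. If a node $r$ is adjacent to only one of $a,c$, an unshielded triple fixes the direction. Suppose $r$ is adjacent to both, and restrict to $\{q,a,c,r\}$.

In either graph, $q$ and $c$ are joined by an inducing path exactly when $a\to r\to c$. Indeed, an inducing path through $a$ requires $a$ to be an ancestor of $c$. The path $(q,r,c)$ is never inducing, because if $r$ is a collider on it, then its only possible proper descendant is $a$. So the pattern $a\to r\to c$ occurs in both graphs or in neither.

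If $c\to r\to a$ in $H$, apply the same argument with the roles of $G,H$ and of $a,c$ exchanged. It gives $c\to r\to a$ in $G$, contrary to our labeling.

It remains to exclude that $r$ is a common child of $a,c$ in one graph and a common parent in the other. In the first graph, restricted to these four nodes, $q$ and $c$ have no parents and are marginally independent. They must then be marginally independent in the second graph, where $r\to c$. So $q$ and $r$ are not adjacent. But then $(q,a,r)$ is an unshielded collider in the second graph and not in the first, a contradiction. □

### A.3 The Score

Call a prior *regular* if it is proper and its density is continuous and positive outside the zeros of a polynomial that does not vanish at $\theta_0$. Products of regular priors are regular. By Lemma A.1(ii), a regular prior transfers to a regular prior for any equivalent component, with the same marginal likelihood. In this transfer we fix the variances outside $D$ at one.

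**Proof of Proposition 4.1.** Since $K^D$ is positive semidefinite, $T$ is positive definite and $\nu\ge0$, the integrand of (4) without $|J_C|$ is at most $c_1\exp(-c_2\|K^D\|)$ for some positive constants $c_1,c_2$. The map from $\theta$ to the free entries of $K^D$ is rational, so by Bézout's theorem each value has a bounded number of preimages with $J_C\ne0$. The change of variables formula now shows that (4) is finite. As $J_C(\theta_0)=\pm1$, the integral is positive and the prior is regular.

Equivalent components have the same free entries, and the change of parameters preserves $K^D$. By the chain rule, their integrals (4) are equal.

Let $S_1,\dots,S_k$ be the blocks in $D$, in order. The kernel $K^{S_j}$ vanishes on the rows $S_i$ when $j<i$. The Jacobian matrix is therefore block triangular, and $J_C$ is the product of the Jacobians of the blocks. The determinant and the exponential in (4) also factor. This proves additivity.

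Finally, let $D=\{v\}$, with parent set $P$. A precision matrix $L$ on $P\cup\{v\}$ is uniquely the sum of a precision matrix $L'$ on $P$, padded with zeros, and a kernel $K^{\{v\}}$. Passing from $L$ to $L'$ and row $v$ of $L$ has unit Jacobian, and $\det L=L_{vv}\det L'$. Hence the prior (3) on $P\cup\{v\}$ is the product of the prior (3) on $P$ and the prior (4). The likelihood factors in the same way, so $s_1(C)=\gamma(P\cup\{v\})-\gamma(P)$. □

**Lemma A.3.** *If $G$ is elementary and $D$ is a union of districts, then $G_D$ is elementary. If $G$ is a MAG, so is $G_D$.*

*Proof.* The claim about district sizes is clear, and a subgraph of a MAG is ancestral. Let $G$ be a MAG, and suppose that $G_D$ has an inducing path between nonadjacent nodes $x,y$. It is also inducing in $G$, so $x$ and $y$ are adjacent in $G$. One of them, say $x$, therefore lies outside $D$ and has no arrowhead in $G_D$.

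The path starts with an edge $x\to v$, and $v$ must be an ancestor of $y$ in $G_D$. Thus $y\in D$ and $x$ is an ancestor of $y$. Since $G$ is ancestral, the edge between them is $x\to y$. This edge belongs to $G_D$, a contradiction. □

**Proof of Proposition 4.2.** We treat MAGs first. For them, equivalence and Markov equivalence coincide by F1 and F2. By induction on $m$, we define $s_2$ for MAG c-components with at most $m$ district nodes, using regular priors, so that:

1. equivalent c-components have equal scores;
2. equivalent MAGs with districts of size at most $m$ have equal total scores.

For $m=1$, take $s_2=s_1$ and use Proposition 2.1.

Let $m\ge2$, and let $C$ be a MAG c-component on $D$ with $|D|=m$. The loyal graph $C^\circ$ of F4 retains all directed edges of $C$, so it is again a component on $D$. If $D$ is a district of $C^\circ$, put $s_2(C)=s_1(C)$. Otherwise let $s_2(C)$ be the sum of the scores of the smaller c-components of $C^\circ$ in $D$.

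All loyal graphs in an equivalence class have the same bidirected edges, so the case that applies depends only on the class of $C$. The value also depends only on the class, by Proposition 4.1 in the first case and by statement 2 for $m-1$ in the second. This proves statement 1. In both cases the score comes from a regular prior.

Now let $G$ be a MAG with districts of size at most $m$. The graphs $G$ and $G^\circ$ have a common topological order, and each district $D$ of $G$ is a union of districts of $G^\circ$. By F2 and F3, $G_D\equiv(G^\circ)_D$. These two components have equal scores in each of three cases:

- If $|D|<m$, this is statement 2 for $m-1$.
- If $|D|=m$ and $D$ is a district of $G^\circ$, it is statement 1.
- Otherwise the loyal version of $G_D$ also splits $D$, since its bidirected edges all occur in $(G^\circ)_D$. Statement 2 for $m-1$ then applies to that loyal version and $(G^\circ)_D$.

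So $G$ and $G^\circ$ have the same total score, and it remains to check one reversal $a\to c$ as in F4. If $a$ and $c$ have no spouses, their BGe terms add up to $\gamma(P\cup\{a,c\})-\gamma(P)$ in either direction, where $P=\mathrm{pa}(a)$.

Otherwise they lie in one district. Choose a topological order in which they are consecutive. Exchanging them gives a topological order for the new graph and preserves the product of their two conditional densities. By F2 and F3, the one c-component that changes is replaced by an equivalent one. Statement 1 completes the induction.

Every c-component with at most two district nodes is a MAG, so $s_2$ is now defined for all elementary c-components. Splitting a nested district as in Section 3.2 preserves the score, by statement 2 applied to that component. Two equivalent graphs with districts of size at most two therefore have equal scores, by Theorem 3.3 and Proposition 2.1.

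Finally, let $G$ have districts of size at most two, none of them nested, and suppose that $G$ is equivalent to a MAG. By Lemma A.1(iii) and F1, $G$ has no inducing path between nonadjacent nodes. If $a\leftrightarrow c$ and $a$ were an ancestor of $c$, any $q\in\mathrm{pa}(a)\setminus\mathrm{pa}(c)$ would give such a path $q\to a\leftrightarrow c$. So $G$ is itself a MAG, and this case is already covered. □

**Proof of Theorem 4.3.** By Propositions 4.1 and 4.2, the score of a prime component depends only on its equivalence class, and single nodes receive their BGe scores. By Theorem 3.2, any two equivalent reduced graphs have the same total score. For components on $D$, the nodes outside $D$ contribute identical terms,which cancel. Hence $s$ is well defined and satisfies (b) and (c).

Each prime is scored under a regular prior. Taking their product and transferring it to $G$ gives a regular prior, which proves (a).

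Reducing the blocks separately proves the first claim in (d). For the second, it suffices to show that $s(C)=s_2(C)$ for every elementary component $C$.

Let $C^*$ be a reduction of $C$. By Theorem 3.1, we may arrange that $C^*[S]=C[S]$ for every block $S$ of $C^*$. If the districts of $C$ have at most two nodes, so do those of $C^*$. If $C$ is a MAG, then $C^*$ is ancestral, because a directed path between spouses stays within one block. It is also maximal, because it has the same adjacencies and m-separations as $C$. So $C^*$ is elementary, as are its block components, and

$$s(C)=\sum_S s_2(C^*_S)=s_2(C^*)=s_2(C).$$

For (e), fix $H$. The covariance matrix of $G_0$ is a polynomial function of its parameters, and it takes the value $I$. Outside a null set, $\Sigma^*$ therefore lies in the domain of $\rho_H$. Each defining equation of $H$ either vanishes identically on these parameters or is nonzero almost everywhere.

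After removing another null set, one of two cases holds. In the first, $\Sigma^*$ lies outside the closure of $M(H)$. In the second, that closure contains $M(G_0)$ and $\Sigma^*\in M(H)$. In the second case, the exceptional polynomial of the prior of $H$ is nonzero at $\rho_H(I)=\theta_0$, and hence at $\rho_H(\Sigma^*)$ for almost all parameters. There are finitely many graphs $H$, so one null set serves for all.

We use two standard bounds for the full Gaussian family. Outside any fixed neighborhood of $\Sigma^*$,

$$\ell_n(\Sigma)-\ell_n(\Sigma^*)\le-cn$$

uniformly, for some $c>0$ and with probability tending to one. Inside a small neighborhood, uniformly,

$$-c_1n\|\Sigma-\Sigma^*\|^2-O_p(1)\le\ell_n(\Sigma)-\ell_n(\Sigma^*)\le-c_2n\|\Sigma-\Sigma^*\|^2+O_p(1).$$

Since the prior is proper, the first bound settles the first case.

In the second case, $\rho_H$ is a smooth inverse of the parametrization near $\Sigma^*$, and the prior density is continuous and positive there. The prior mass of a small ball of radius $r$ about $\Sigma^*$ is thus of order $r^k$, where $k=d+|E(H)|$. Integrating the two bounds gives

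$$s(H)=\ell_n(\Sigma^*)-\tfrac k2\log n+O_p(1).$$

Finally, let $G_0$ be bow-free. We finish with the usual dimension comparison, as in Asiaee et al. (2026). In the second case, $M(G_0)$ is a submanifold of $M(H)$ near $I$, so $|E(G_0)|\le|E(H)|$. Equality holds exactly when the two manifolds agree near $I$, that is, when $H\equiv G_0$. Every inequivalent graph therefore has a lower score than $G_0$ with probability tending to one. By (b), all equivalent graphs tie. □
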